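# CONTACT WITH THE IMPLICIT STATE CONSTRAINT IN LINEAR-CONVEX PROBLEMS WITH A MIXED CONSTRAINT: SHARP THRESHOLDS IN THE NUMBER OF CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed constraint confines the state to a set, and the costate can have a singular part only while the optimal trajectory lies on the boundary of that set. We ask whether the optimal trajectory goes there at all. We consider linear-convex problems with smooth data, one mixed inequality and a strictly feasible process, in which the cost and the constraint have positive definite Hessians in the control. Suppose that the implicit state constraint is of first order, or satisfies a weaker nondegeneracy condition. We prove that, with at least three controls, the boundary is not touched before the final time for an open and dense set of smooth linear perturbations of the cost. The costate is then continuously differentiable before the final time. Two controls suffice if the tangencies of the drift with the boundary are nondegenerate. Examples show that both thresholds are sharp and that the final time cannot be included in general.

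**Keywords.** Convex optimal control, mixed constraints, phase points, generic properties, regularity of the costate

## 1. Introduction

The Maximum Principle for a mixed constraint $f(t,x,u)\le0$ is usually derived under a regularity assumption, such as the bounded slope condition of [6]. For smooth data, regularity fails at the *phase points*, where $f=0$ and $f_u=0$. Necessary conditions that allow for such points go back to Dubovitskii and Milyutin. They involve measures in [7] and finitely additive set functions in [3]. Recently, Becerril and Cortez [2] gave conditions under which the latter multipliers are nondegenerate or have no singular term, and pointed out the role of the integrability of $|f_u|^{-1}$.

For linear-convex problems, Becerril and Hermosilla [4] obtained necessary and sufficient conditions under a Slater assumption. Their costate has bounded variation, and its singular part is normal to the implicit state constraint
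$$\mathbf X(t)=\{x:\ f(t,x,u)\le0\text{ for some }u\}.$$
They also show that a bounded slope qualification removes the singular part [4, Theorem 5.2]. That qualification makes every normal cone to $\mathbf X(t)$ trivial, so it applies only when $\mathbf X(t)$ has no boundary.

In this paper we let $\mathbf X(t)$ have a boundary and ask whether the optimal trajectory touches it. For a pure state constraint, contact is a robust phenomenon: it occurs whenever the unconstrained minimizer is infeasible. For a smooth mixed constraint that is curved in the control, the answer depends on the number $m$ of controls. Under the convexity, Slater and nondegeneracy assumptions of Section 2, contact before the final time is exceptional if $m\ge3$, however strongly the cost pushes toward the boundary. With one or two controls it can persist under all $C^1$-small linear perturbations of the cost. Only the cost is perturbed, so the admissible processes and the phase points stay fixed.

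As far as we know, this question has not been studied. The nearest results concern other singularities. Generic distributions of rank at least three have no nontrivial minimizing singular curves [5], extremals with control in a fixed ball have been analyzed near the zeros of the switching vector [1], and generic perturbations of affine problems have bang-bang minimizers [8].

We show that a vector $z(t)\in\mathbb R^m$ must vanish at a contact time, and that only two scalars are available to achieve this: the time itself and one value of the integrated multiplier. The count is in the spirit of transversality theory. That theory does not apply directly, because the Hamiltonian is not even Lipschitz at the points in question. Our main step is a stability estimate for the multipliers that holds up to the last contact time (Proposition 4.1).

Section 2 states the problem and the results. Section 3 collects properties of the multipliers, Section 4 contains the proofs, and Section 5 gives the examples.

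## 2. Statement of the Problem and Main Results

Given a continuous arc $a:[0,1]\to\mathbb R^m$, we consider
$$
(\mathrm P_a)\qquad\begin{cases}
\text{Minimize}&\displaystyle\int_0^1\big[\ell(t,x(t),u(t))-\langle a(t),u(t)\rangle\big]dt,\\
\text{over all}&(x,u)\in AC([0,1];\mathbb R^n)\times L^\infty([0,1];\mathbb R^m),\\
\text{such that}&\dot x=A(t)x+B(t)u+\varphi(t)\quad\text{a.e.},\\
&f(t,x,u)\le0\quad\text{a.e.},\\
&x(0)=\chi_0.
\end{cases}
$$

### 2.1. Standing assumptions

- (A1) The data $\ell,f,A,B,\varphi$ are of class $C^\infty$.
- (A2) The real-valued functions $\ell$ and $f$ are convex in $(x,u)$, and the matrices $\ell_{uu}$ and $f_{uu}$ are everywhere positive definite.
- (A3) There are $c_0,c_1>0$ such that $f(t,x,u)\ge c_0|u|-c_1(1+|x|)$.
- (A4) Some admissible process $(\bar x,\bar u)$ satisfies $\operatorname{ess\,sup}_t f(t,\bar x(t),\bar u(t))<0$.

By (A3) and Gronwall's lemma, the admissible processes are uniformly bounded. Hence $(\mathrm P_a)$ has a solution, by convexity and weak compactness. It is unique by Lemma 3.1 below, and we denote it by $(x_a,u_a)$.

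**Notation.** The subscripts $t,x,u,v$ denote partial derivatives, and $B^*$ is the transpose of $B$. We write $\|\cdot\|_j$ for the norm of $L^j(0,1)$. The space $C^\infty=C^\infty([0,1];\mathbb R^m)$ carries its usual Fréchet topology. Functions are evaluated along the process under discussion, so $h(t)$ means $h(t,x(t))$.

### 2.2. Main results

Let $k(t,x)$ be the unique minimizer of $f(t,x,\cdot)$. It is smooth by the implicit function theorem. Put
$$h(t,x):=-f(t,x,k(t,x)),\qquad\Sigma:=\{(t,x):h(t,x)=0\}.$$
Then $h$ is concave in $x$ and $\mathbf X(t)=\{h(t,\cdot)\ge0\}$. By (A4), we have $h(0,\chi_0)>0$, $h_x\ne0$ on $\Sigma$, and $\partial\mathbf X(t)=\{h(t,\cdot)=0\}$. The phase points are the points $(t,x,k(t,x))$ with $(t,x)\in\Sigma$. We call $\tau$ a *contact time* of $a$ if $x_a(\tau)\in\partial\mathbf X(\tau)$.

On $\Sigma$ the only available velocity is the *drift* $F:=Ax+Bk+\varphi$. Define
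$$b:=B^*h_x,\qquad\gamma:=h_t+\langle h_x,F\rangle,\qquad\kappa:=\gamma_t+\langle\gamma_x,F\rangle .$$
Thus $\gamma$ and $\kappa$ are the first two derivatives of $h$ along the drift. Our nondegeneracy condition is the following.

(H) *At each $(t,x)\in\Sigma$ where $b=0$, we have $(\gamma,\kappa)\neq(0,0)$ if $t<1$, and $\gamma\ge0$ if $t=1$.*

In particular, (H) holds for every drift if the implicit state constraint is of *first order*, that is, if $b\ne0$ on $\Sigma$.

**Theorem 2.1.** *Assume (A1)–(A4), (H) and one of the following:*

*(i) $m\ge3$;*

*(ii) $m\ge2$, and $(\gamma,\kappa)\ne(0,0)$ at all points of $\Sigma$ with $t<1$;*

*(iii) $b=0$ on $\Sigma$.*

*Then the set of $a\in C^\infty$ having a contact time in $[0,1)$ is nowhere dense in $C^\infty$. If in addition $\gamma(1,\cdot)\ge0$ on $\partial\mathbf X(1)$, the same holds with $[0,1]$ in place of $[0,1)$.*

**Remark 2.1.** On a compact interval without contact times, the mixed constraint is regular near the optimal process. There the costate is $C^1$, and the control and the multiplier are continuous (Lemma 3.2). So, in the setting of Theorem 2.1, the conclusion of [4, Theorem 5.2] holds generically on $[0,1)$ even when its hypothesis fails. The mixed constraint itself may of course be active.

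**Remark 2.2.** The bounds on $m$ in (i) and (ii) cannot be lowered, and the last assertion is false without its additional assumption. See Section 5.

If rough perturbations are allowed, neither the dimension nor (H) plays a role, and the proof is much simpler.

**Theorem 2.2.** *Assume (A1)–(A4). For every $m\geq1$, the set of continuous $a$ having a contact time in $[0,1)$ is nowhere dense for the uniform norm.*

## 3. The Multipliers and Their Dependence on the Cost

In this section, $c$ and $C$ are positive constants depending only on the data and on a bound for $\|a\|_\infty$. When two arcs $a,a'$ are compared, primes mark the objects attached to $a'$, and $\delta$ denotes a difference, as in $\delta x=x-x'$.

### 3.1. Optimality conditions

We use [4, Theorem 2.2] in the following form. *If $(x,u)$ solves $(\mathrm P_a)$, there are an arc $p$ of bounded variation, a measurable $\mu\ge0$ and a finite measure $\nu\ge0$ carried by the contact times such that*
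$$
\begin{gathered}
dp=(-A^*p+\ell_x+\mu f_x)\,dt-h_x\,d\nu,\qquad p(1)=0,\\
B^*p+a=\ell_u+\mu f_u,\qquad\mu f=0\quad\text{a.e.}
\end{gathered}\tag{1}
$$
To meet the hypotheses of that theorem, add inactive constraints $x\in K$, $u\in U$, where $K,U$ are large closed balls with $k([0,1]\times K)\subset U$. Then replace the integrand outside $K\times U$ by a convex Lipschitz extension. Compare also [7, Theorem 3]. We take $p$ right continuous, and fix one triple $(p,\mu,\nu)$ for each solution.

**Lemma 3.1.** *The quantities $\|\mu\|_1$, $\nu([0,1])$, $\|p\|_\infty$ and the total variation of $p$ are at most $C$. Moreover,*
$$\|\delta x\|_\infty^2+\int_0^1(1+\mu+\mu')|\delta u|^2dt\le C\|\delta a\|_2^2.\tag{2}$$

*Proof.* Let $(x',u')$ be any admissible process. Put $\Delta=(x'-x,u'-u)$ and $D=f(t,x',u')-f-\langle\nabla f,\Delta\rangle\ge0$, with gradients taken in $(x,u)$. Integrate $d\langle p,x'-x\rangle$ over $[0,1]$, and use (1) and the concavity of $h$. This gives
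$$\int_0^1\big[\langle\nabla\ell,\Delta\rangle-\langle a,u'-u\rangle\big]dt\ge\int_0^1\mu\big[D-f(t,x',u')\big]dt+\int h(t,x')\,d\nu.\tag{3}$$
With $(x',u')=(\bar x,\bar u)$, this bounds $\mu$ and $\nu$. The bounds on $p$ follow from (1) and Gronwall's lemma.

Now let $(x',u')$ solve $(\mathrm P_{a'})$, and add (3) to its counterpart with the roles exchanged:
$$\int_0^1\big[\langle\delta\nabla\ell,(\delta x,\delta u)\rangle+\mu D+\mu'D'\big]dt\le\|\delta a\|_2\|\delta u\|_2 .$$
By (A2), each of $\langle\delta\nabla\ell,(\delta x,\delta u)\rangle$, $D$ and $D'$ is nonnegative and at least $c|\delta u|^2-C|\delta x|^2$. In particular,
$$c\int_0^t|\delta u|^2\le\|\delta a\|_2\|\delta u\|_2+C\int_0^t|\delta x|^2.$$
Since $|\delta x(t)|^2\le C\int_0^t|\delta u|^2$, Gronwall's lemma gives $\|\delta x\|_\infty+\|\delta u\|_2\le C\|\delta a\|_2$. The lower bounds for $D$ and $D'$ then give (2). □

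### 3.2. Behavior at contact times

Put $v=u-k(t,x)$ and
$$\tilde f(t,x,v)=f(t,x,k+v)+h,\qquad\tilde\ell(t,x,v)=\ell(t,x,k+v)-\ell(t,x,k)-\langle\ell_u(t,x,k),v\rangle.$$
Both functions vanish to second order at $v=0$, and the constraint reads $\tilde f\le h$. With $r=\sqrt{2h}$, we have
$$|v|\le Cr,\qquad|v|\ge cr\ \text{ where }\mu>0,\qquad\dot h=\gamma+\langle b,v\rangle,\qquad\dot\gamma=\kappa+O(|v|).\tag{4}$$
Define
$$w=a-\ell_u(t,x,k),\qquad z=B^*p+w,\qquad G=\langle z,v\rangle-\tilde\ell .$$
The stationarity condition in (1) becomes
$$z=\tilde\ell_v+\mu\tilde f_v.\tag{5}$$
The function $G$ is the part of the Hamiltonian due to $v$. The last formula of the next lemma is a form of the classical identity for the time derivative of the Hamiltonian.

**Lemma 3.2.** *There are smooth functions $q_0,q_1,q_2$ of $(t,x,v,p,a(t))$, depending only on the data, with the following properties. On $[0,1]$,*
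$$dp=q_0\,dt-h_x(\mu\,dt+d\nu).\tag{6}$$
*On an interval without contact times, $v$ and $\mu$ have continuous representatives and $p$ is $C^1$. If $a$ is $C^1$, then on such an interval*
$$\dot z=-\mu b+\dot a+q_1,\qquad\dot G=\mu\gamma+\langle\dot a+q_2,v\rangle.\tag{7}$$

*Proof.* We have $\tilde f_v=\Theta v$, where $\Theta=\int_0^1f_{uu}(t,x,k+sv)\,ds$ is invertible. By (5), $\mu v=\Theta^{-1}(z-\tilde\ell_v)$ is a smooth function of $(t,x,v,p,a)$. Since $f_x(t,x,k+v)+h_x$ is a smooth matrix times $v$, we obtain (6) and the formula for $\dot z$.

By (5) and convexity, $G=\mathcal G(t,x,z)$, where
$$\mathcal G(t,x,z)=\max\{\langle z,y\rangle-\tilde\ell(t,x,y):\ \tilde f(t,x,y)\le h(t,x)\}.$$
Where $h>0$, this program is strictly feasible at $y=0$. Its maximizer $v$ is unique, and so is its multiplier $\mu$, because $\tilde f_v\neq0$ at active points. Hence both depend continuously on $(t,x,z)$, and $\mathcal G$ is $C^1$ by the envelope theorem, with
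$$\dot G=\langle\dot z,v\rangle+\mu\dot h-(\tilde\ell_t+\mu\tilde f_t)-\langle\tilde\ell_x+\mu\tilde f_x,\dot x\rangle .$$
The terms $\mp\mu\langle b,v\rangle$ cancel. The functions $\tilde\ell_t,\tilde\ell_x,\tilde f_t,\tilde f_x$ are quadratic forms in $v$ with smooth coefficients, so the expression for $\mu v$ gives (7). □

**Lemma 3.3.** *Let $\tau$ be a contact time, and suppose that $\tau<1$ or $\gamma(\tau)\ge0$. Then $\gamma(\tau)=0$ and*
$$|v(t)|+r(t)\le C|t-\tau|\quad\text{a.e.},\qquad\int_0^1\frac{|z(t)|}{|t-\tau|}\,dt\le C.\tag{8}$$
*In particular $z(\tau-)=0$, and $z(\tau)=z(\tau+)=0$ if $\tau<1$.*

*Proof.* By (4), $h$ is differentiable at $\tau>0$ with derivative $\gamma(\tau)$. Since $h\ge0$, this derivative is zero. The maximum $H$ of $h$ over $|t-\tau|\le s$ therefore satisfies $H\le Cs^2+Cs\sqrt H$, so $H\le Cs^2$. By (5), $|z|\le C(1+\mu)|t-\tau|$, which gives the integral bound. The one-sided limits of $z$ exist, so they must vanish. □

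The next lemma is a variant of Glaeser's inequality for nonnegative functions.

**Lemma 3.4.** *Let $r(t)>0$ and $L,\beta_1>0$. Suppose that the interval with center $t$ and radius $r(t)/\sqrt L$ lies in $[0,1]$, and that $|\langle b,v\rangle|\le\beta_1r$ and $|\dot\gamma|\le L$ on it. Then $|\gamma(t)|\le(\beta_1+\sqrt L)\,r(t)$.*

*Proof.* Suppose not. Reversing time if necessary, we have $\gamma(t)<-(\beta_1+\sqrt L)r(t)$. Put $s_*=r(t)/\sqrt L$. For $0\le s\le s_*$, as long as $r(t+s)$ exceeds $r(t)$ by at most a small fixed amount, (4) gives $\dot h(t+s)<-\sqrt L\,r(t)+Ls\le0$. Hence $h$ decreases and this bound holds up to $s_*$. Integrating it gives $h(t+s_*)<0$, a contradiction. □

### 3.3. Comparison of two solutions

Put $d=|\delta x|+|\delta v|$. By Lemma 3.1,
$$\int_0^1(1+\mu+\mu')\,d^j\,dt\le C\|\delta a\|_2^j,\qquad j=1,2.\tag{9}$$
For a reference time $T\le1$ and $t\le T$, set
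$$M(t)=\int_{(t,T]}(\mu\,ds+d\nu),\qquad P=p-Mh_x,\qquad N=\delta M.$$
This is the change of costate introduced by Gamkrelidze for pure state constraints; see [9]. By (6), $P$ is Lipschitz with constant $C$, and
$$\dot P=q_0-M\tfrac{d}{dt}h_x,\qquad z=B^*P+Mb+w.\tag{10}$$
Thus $|\delta\dot P|\le C(|\delta P|+|N|+d+|\delta a|)$. On any interval $I=[s,T]$, Gronwall's lemma gives
$$|\delta P|+|\delta p-Nh_x|+|\delta z-Nb-\delta a|\le C\big(|\delta p(T)|+\|\delta a\|_2+\|N\|_{L^1(I)}\big).\tag{11}$$

**Lemma 3.5.** *Let $\underline\mu=\min\{\mu,\mu'\}$, and let $V$ be the value of $|v|$ for the process with the larger multiplier at time $t$ (either one if they are equal). For a.e. $t$ there are a vector $e$ and a number $e_0$, with $cV\le|e|\le CV$ and $cV^2\le e_0\le CV^2$, such that*
$$|\delta z-\delta\mu\,e|\le C(1+\underline\mu)d,\qquad|\delta G-\delta\mu\,e_0|\le C(1+\underline\mu)(V+d)d.\tag{12}$$
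*Consequently, if $h,h'\ge h_0>0$ on $[s_1,s_2]$, then*
$$\max_{[s_1,s_2]}|\delta p|\le C(h_0)\big(|\delta p(s_2)|+\|\delta a\|_2\big).\tag{13}$$

*Proof.* By (5),
$$\delta z=\delta\mu\,\tilde f_v+\mu'\,\delta\tilde f_v+\delta\tilde\ell_v.\tag{14}$$
By symmetry we may suppose that $\mu\ge\mu'$. Take $e=\tilde f_v$ and $e_0=\langle\tilde f_v,v\rangle$. The first inequality follows from (14). For the second, write $G=\mu\langle\tilde f_v,v\rangle+(\langle\tilde\ell_v,v\rangle-\tilde\ell)$. A smooth function vanishing to second order at $v=0$ has increment at most $C(|v|+|v'|)d\le C(V+d)d$, and the inequality follows.

If $h,h'\ge h_0$, then $V\ge c\sqrt{h_0}$ wherever $\delta\mu\ne0$. So (12) and (6) give $|\delta\dot p|\le C(h_0)\big(|\delta p|+|\delta a|+(1+\mu+\mu')d\big)$. Now (13) follows from (9) and Gronwall's lemma. □

## 4. Proof of the Main Results

Until Subsection 4.4 we assume the hypotheses of Theorem 2.1. A *bump of width $\rho$ at $s$* is a smooth function $\vartheta$ with $0\le\vartheta\le1$ and $|\dot\vartheta|\le2/\rho$, equal to $1$ for $|t-s|\le\rho$ and to $0$ for $|t-s|\ge2\rho$. In a family $a=a_0+\vartheta\alpha$, with $\alpha\in\mathbb R^m$, we have
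$$\|\delta a\|_2\le2\sqrt\rho\,|\delta\alpha|.\tag{15}$$

### 4.1. The final time

**Lemma 4.1.** *Every nonempty open subset of $C^\infty$ contains a nonempty open set $\mathcal O$, bounded in $C^1$, with the following properties for some $t_2<1$. No $a\in\mathcal O$ has a contact time in $[t_2,1)$, and*
$$\int_{t_2}^1|\delta p|\,dt\le C\|\delta a\|_2\qquad(a,a'\in\mathcal O),\tag{16}$$
*with $C$ depending on $\mathcal O$. If $\gamma(1,\cdot)\ge0$ on $\partial\mathbf X(1)$, then $1$ is not a contact time either.*

*Proof.* We may assume that the given open set is bounded in $C^1$. We claim that it contains an arc $\hat a$ for which either $h(1)>0$, or $h(1)=0$ and $w(1),b(1)$ are linearly independent.

Suppose not. Then $h(1)=0$ throughout the set, and on some nonempty open subset $w(1)=\lambda b(1)$ with $\lambda$ bounded. Indeed, if $b(1)\neq0$ for some arc, this follows by continuity. Otherwise (H) and Lemma 3.3 give $z(1-)=0$. By (10) with $T=1$,
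$$z(1-)=\nu(\{1\})\,b(1)+w(1),\tag{17}$$
so we may take $\lambda=0$.

Within that subset consider $a_0+\vartheta\alpha$, where $\vartheta$ is a bump of width $\rho$ at $1$ and $\alpha$ ranges over a small ball. By (2) and (15),
$$|\delta\alpha|\le C\sqrt\rho\,|\delta\alpha|+C|\delta\lambda|.$$
For small $\rho$, the ball is thus a Lipschitz image of a subset of $\mathbb R$, which is impossible if $m\ge2$. In case (iii) we have $\lambda=0$, and the ball would be a point. This proves the claim.

If $h(1)>0$ for $\hat a$, the lemma follows from (2), (13) and $p(1)=0$. By (17) and Lemma 3.3, this is the only possibility when $\gamma(1,\cdot)\ge0$ on $\partial\mathbf X(1)$.

In the other case, let $\hat w,\hat b$ be the two independent vectors, and take $T=1$. As $a\to\hat a$ and $t\to1$, the quantities $P$, $v$, $w-\hat w$ and $b-\hat b$ tend to zero. By (10) and (5), both $z$ and $\mu\tilde f_v$ equal $M\hat b+\hat w+o(1)$, with $0\le M\le C$. Hence, for $a$ near $\hat a$ and $t_2$ near $1$,
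$$|z|\ge c,\qquad|\Pi b|\ge c\qquad\text{a.e. on }[t_2,1],$$
where $\Pi$ is the orthogonal projection onto $\tilde f_v^{\perp}$. By Lemma 3.3 there is no contact in $[t_2,1)$. By (14), $|\Pi\,\delta z|\le C(1+\mu')d$. With (9) and (11), this gives
$$\|N\|_{L^1(t_2,1)}\le C\|\delta a\|_2+C(1-t_2)\|N\|_{L^1(t_2,1)}.$$
For $t_2$ close to $1$ the last term is absorbed, and (11) yields (16). □

### 4.2. Stability up to the last contact time

Let $\mathcal O$ and $t_2$ be as in Lemma 4.1. By (2), the arcs in $\mathcal O$ with no contact in $[0,t_2]$ form an open set. To prove Theorem 2.1 it suffices to show that this set is nonempty. We suppose, for a contradiction, that **every $a\in\mathcal O$ has a contact time in $[0,t_2]$.**

Let $\tau(a)\in(0,t_2)$ be the last such time. By (2), $\tau$ is upper semicontinuous on the Baire space $\mathcal O$, so it has a point of continuity $a_0$. Put $\tau_0=\tau(a_0)$, and let $b_0,\kappa_0$ be the values of $b,\kappa$ at $(\tau_0,x_{a_0}(\tau_0))$. By Lemma 3.3 and (H), they do not both vanish.

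We choose first a small $\eta>0$, with $t_1:=\tau_0+\eta<t_2$, and later a small $\rho\le\eta/4$. Let $\vartheta$ be a bump of width $\rho$ at $\tau_0$, and consider
$$a=a_0+\vartheta\alpha,\qquad\alpha\in\mathbb B.$$
Here $\mathbb B\subset\mathbb R^m$ is a ball about $0$, so small that
$$a\in\mathcal O,\qquad|\tau(a)-\tau_0|\le\rho,\qquad\|x_a-x_{a_0}\|_\infty\le\eta,$$
and $h(t,x_a(t))\ge\frac12h(t,x_{a_0}(t))$ on $[t_1,(1+t_2)/2]$.

From now on $c$, $C$ and $O(\cdot)$ may depend on $\mathcal O$ and $a_0$, but not on $\eta$, $\rho$ or $\alpha$. The constants $C_\eta$ may also depend on $\eta$. By (4) and (8), at times within $O(\eta)$ of $\tau_0$ we have
$$|v|+r=O(\eta),\qquad b=b_0+O(\eta),\qquad\dot\gamma=\kappa_0+O(\eta).\tag{18}$$

**Lemma 4.2.** *If $\kappa_0=0$ and $\eta$ is small, then $\mu\le C_\eta$ on $(\tau(a),t_1]$ for all $\alpha\in\mathbb B$.*

*Proof.* After a linear change of the control variable, we may assume that $f_{uu}$ is the identity at the phase point over $(\tau_0,x_{a_0}(\tau_0))$. Put $\beta=|b_0|>0$. At times within $O(\eta)$ of $\tau_0$,
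$$\tilde f=\tfrac12|v|^2(1+O(\eta)),\qquad\tilde f_v=v+O(\eta|v|).$$
For small $\eta$, Lemma 3.4 applies with $\beta_1=5\beta/4$ and $L=\beta^2/16$. It gives
$$|\gamma|\le\tfrac32\beta r\quad\text{on }(\tau(a),t_1].\tag{19}$$

Set $\zeta=-\langle z,b_0\rangle/\beta$, $S=|z|+2|\zeta|$ and $\Phi=S/r$. Let $R$ be large, and write $o$ for any term that is $O(\eta+1/R)$. Where $\Phi\ge R$, we have $|z|\ge Rr/3$ while $|\tilde\ell_v|\le Cr$. By (5), the constraint is then active, and
$$\mu r=|z|(1+o),\qquad v=r\big(z/|z|+o\big).$$
In particular $\mu\ge cR$, so (7) gives $\dot z=-\mu(b_0+o)$. Using also $r\dot r=\gamma+\langle b,v\rangle$, we find
$$\dot\zeta=\mu(\beta+o),\qquad\frac{d}{dt}|z|=\mu\Big(\frac{\beta\zeta}{|z|}+o\Big),\qquad\dot r=\frac\gamma r-\frac{\beta\zeta}{|z|}+o.$$

Suppose that $\Phi(t^*)\ge R$. Choose $\sigma=\pm1$ with $\sigma\zeta(t^*)\ge0$, and move from $t^*$ in the time direction $\sigma$. As long as $\Phi\ge R$, both $\sigma\zeta$ and $S$ strictly increase. Moreover, with $\theta=\sigma\zeta/|z|\in[0,1]$,
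$$\sigma r\frac{d}{dt}\log\Phi=\beta\Big(\frac{2+\theta}{1+2\theta}+\theta\Big)-\frac{\sigma\gamma}r+o\ \ge\ \beta\Big(\sqrt3-\frac32\Big)+o.$$
Here we used (19) and the fact that the bracket equals $\frac12\big(y+3/y\big)$ with $y=1+2\theta$. For $R$ large and $\eta$ small, the right-hand side is positive. So $S$ and $\Phi$ keep increasing until the end of $(\tau(a),t_1]$ is reached.

The case $\sigma=-1$ contradicts $z(\tau(a)+)=0$. Therefore $\sigma=1$ and $\Phi(t^*)\le\Phi(t_1)\le C_\eta$. We conclude that $|z|\le C_\eta r$ on the whole interval, and (4) and (5) give the bound on $\mu$. □

Take $\alpha,\alpha'\in\mathbb B$, labeled so that $\tau:=\tau(a)\ge\tau':=\tau(a')$. Define $M,P,N$ with $T=t_1$, and put
$$I=[\tau,t_1],\qquad\varepsilon=\sqrt\rho\,|\delta\alpha|+|\tau-\tau'|.$$

**Proposition 4.1.** *If $\eta$ is small enough, then $\|N\|_{L^1(I)}+\|\delta P\|_{L^\infty(I)}\le C_\eta\varepsilon$.*

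*Proof.* By (16), $|\delta p|\le C\varepsilon$ at some point of $[t_2,(1+t_2)/2]$. Then (13) gives $|\delta p(t_1)|\le C_\eta\varepsilon$. In view of (11), it is enough to estimate $N$.

Since $\delta a(t_1)=0$ and $\mathcal G$ is $C^1$ where $h>0$, we also have $|\delta G(t_1)|\le C_\eta\varepsilon$. Since $|I|\le2\eta$, estimate (11) gives
$$\|\delta p-Nh_x\|_{L^j(I)}+\|\delta z-Nb\|_{L^j(I)}\le C_\eta\varepsilon+C\eta\|N\|_{L^j(I)},\qquad j=1,2.\tag{20}$$
Neither process has a contact time in $(\tau,t_1]$. On this interval, (7) gives
$$\dot N=-\delta\mu,\qquad\frac d{dt}\delta G=\gamma\,\delta\mu+E,\qquad E:=\mu'\delta\gamma+\delta\langle\dot a+q_2,v\rangle,\tag{21}$$
and
$$|E|\le C\big(\mu'\varepsilon+d+|\delta a|+|v||\delta\dot a|+\eta|\delta p|\big).$$
By (8), $|v|\le C\rho$ on the support of $\vartheta$. So $|v||\delta\dot a|$ is at most $C|\delta\alpha|$ and vanishes outside an interval of length $4\rho$. With (9) and (20), we obtain
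$$\|E\|_{L^j(I)}\le C_\eta\varepsilon+C\eta\|N\|_{L^j(I)}\tag{22}$$
for $j=1$, and also for $j=2$ if $\mu'\le C_\eta$ on $I$.

*Case 1: $\kappa_0\ne0$.* Let $\sigma=\operatorname{sign}\kappa_0$. By (18) and $\gamma(\tau)=0$, we have $\sigma\gamma=|\gamma|\ge c(t-\tau)$ on $I$. Let $Z\subset I$ be the set where $\delta\mu\neq0$ and $\delta\mu\,\delta G\le0$. By (21),
$$\sigma\frac d{dt}|\delta G|\ge|\gamma||\delta\mu|-2|\gamma||\delta\mu|\mathbf 1_Z-|E|\quad\text{a.e.}\tag{23}$$

We estimate the contribution of $Z$. On $Z$, (12) gives $|\delta\mu|V^2\le C(1+\underline\mu)(V+d)d$. It follows that
$$|\delta\mu|V\le C(1+\mu+\mu')d\quad\text{on }Z.$$
Indeed, for $V>d$ we divide by $V$, and for $V\le d$ the bound is immediate. Lemma 3.4 gives $|\gamma|\le Cr$ and $|\gamma'|\le Cr'$ on $(\tau,t_1]$. On $Z$ the process with the larger multiplier is active, and $|\delta\gamma|\le C\varepsilon$. Hence $|\gamma|\le C(V+\varepsilon)$ on $Z$. By (9) and Lemma 3.1,
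$$\int_Z|\gamma||\delta\mu|\,dt\le C\varepsilon .$$

By (8), $G(\tau+)=0$ and $|G'(\tau+)|\le C|\tau-\tau'|$. Thus $|\delta G|\le C_\eta\varepsilon$ at both ends of $I$. Integrating (23), and using $N(t_1)=0$ and (22), we get
$$c\|N\|_{L^1(I)}\le c\int_I(t-\tau)|\delta\mu|\,dt\le\int_I|\gamma||\delta\mu|\,dt\le C_\eta\varepsilon+C\eta\|N\|_{L^1(I)}.$$
For small $\eta$ the last term is absorbed.

*Case 2: $\kappa_0=0$.* Now $b_0\ne0$, and $\mu,\mu'\le C_\eta$ on $(\tau,t_1]$ by Lemma 4.2. By (12) and Young's inequality,
$$\delta\mu\,\delta G\ge c|\delta\mu|^2V^2-C_\eta d^2\ge c'|\delta z|^2-C_\eta d^2,\tag{24}$$
with $c'>0$ independent of $\eta$. Consider
$$Q=N\,\delta G+\tfrac12\gamma N^2.$$
When we differentiate $Q$ using (21), the terms $\pm\gamma N\delta\mu$ cancel:
$$\dot Q=-\delta\mu\,\delta G+\tfrac12\dot\gamma N^2+NE.$$
We have $Q(t_1)=0$. At the other end, $\gamma(\tau)=G(\tau+)=0$ and $|N|\le C$. Also $|G'|\le C(1+\mu')|v'|^2$ by (5), so (8) gives $|Q(\tau+)|\le C_\eta\varepsilon^2$. Integrating, and using (24), (9), (22) and $\dot\gamma=O(\eta)$, we obtain
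$$c'\|\delta z\|_{L^2(I)}^2\le C_\eta\varepsilon^2+C_\eta\varepsilon\|N\|_{L^2(I)}+C\eta\|N\|^2_{L^2(I)}.$$
On the other hand, for small $\eta$, (18) and (20) give
$$\tfrac12|b_0|\,\|N\|_{L^2(I)}\le\|\delta z\|_{L^2(I)}+C_\eta\varepsilon.$$
The last two inequalities imply $\|N\|_{L^2(I)}\le C_\eta\varepsilon$ for small $\eta$. □

### 4.3. Proof of Theorem 2.1

Fix $\eta$ as in Proposition 4.1. We have $z(\tau)=0$ by Lemma 3.3, and $\vartheta(\tau)=1$. Hence (10) reads
$$\alpha=\ell_u\big(\tau,x(\tau),k(\tau,x(\tau))\big)-a_0(\tau)-B(\tau)^*P(\tau)-M(\tau)b(\tau).$$
Subtract the same identity for $\alpha'$ at $\tau'$. The arcs $x'$ and $P'$ are Lipschitz with constant $C$. So (2) and Proposition 4.1 give
$$|\delta\alpha|\le C_\eta\sqrt\rho\,|\delta\alpha|+C_\eta|\tau-\tau'|+|b(\tau)|\,|M(\tau)-M'(\tau')|.\tag{25}$$
Since $C_\eta$ does not depend on $\rho$, the first term on the right is absorbed for small $\rho$. Then the map
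$$\mathbb B\ni\alpha\longmapsto\big(\tau(a),M(\tau(a))\big)\in\mathbb R^2$$
is injective and has a Lipschitz inverse. Hence $\mathbb B$ has Hausdorff dimension at most $2$, which is a contradiction in case (i).

In cases (ii) and (iii) we have $\kappa_0\neq0$. Since $\gamma(\tau)=\gamma'(\tau')=0$, (18) gives
$$c|\tau-\tau'|\le|\gamma(\tau')|=|\delta\gamma(\tau')|\le C\sqrt\rho\,|\delta\alpha|.$$
So the second term in (25) is absorbed as well. In case (ii), $\mathbb B$ then has dimension at most $1$. In case (iii), $b(\tau)=0$ and $\mathbb B$ is a single point. Both are contradictions.

Thus every nonempty open subset of $C^\infty$ contains a nonempty open set of arcs with no contact in $[0,1)$. The assertion about $[0,1]$ follows from the last part of Lemma 4.1. □

### 4.4. Proof of Theorem 2.2

Fix a continuous $a_0$, a number $\rho\in(0,1)$ and a unit vector $e$. It suffices to show that, for a large integer $J$, no continuous $a$ with
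$$\|a-a_0-\rho\sin(2\pi Jt)\,e\|_\infty\le\rho/16$$
has a contact time $\tau<1$. These arcs are bounded independently of $J$, so the constants of Section 3 do not depend on $J$.

Choose $s_0>0$ such that no admissible trajectory reaches the boundary before time $s_0$, and such that $a_0$ oscillates by at most $\rho/16$ on intervals of length $s_0$. Let $\tau<1$ be a contact time. On $[\tau-s_0,\tau]$, the function $\langle z,e\rangle$ is within $\rho/8$ of $\rho\sin(2\pi Jt)+g(t)$, where
$$g=\langle a_0(\tau)+B^*p-\ell_u(t,x,k),e\rangle$$
has variation at most $C$.

Consider the intervals $(\tau-j/J,\tau-(j-1)/J)$ for $1\le j\le Js_0$. On all but at most $j_0=\lceil8C/\rho\rceil$ of them, $g$ stays within $\rho/8$ of a constant. On a third of each such interval, the sine has modulus at least $1/2$ and the sign of that constant. There $|z|\ge\rho/4$. Therefore
$$\int_0^1\frac{|z|}{|t-\tau|}\,dt\ge\frac\rho{12}\sum_{j_0<j\le Js_0}\frac1j,$$
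which contradicts (8) for large $J$. □

## 5. Discussion of the Main Result and Examples

In all the examples $f=\frac12|u|^2-x_1$, so that $k=0$ and $h=x_1$. The implicit state constraint is of first order in each of them, so (H) holds.

### 5.1. Sharpness of the thresholds

Let $n=m$, $\dot x=u+\varphi(t)$ and $\ell=\frac12|u|^2+3x_1$. We write $e_1$ for the first coordinate vector.

**Lemma 5.1.** *Let $\xi$ be Lipschitz, and let $\hat u$ and $\hat\mu\ge0$ be bounded and measurable, with*
$$\dot\xi=\hat u_1+\varphi_1,\qquad\xi(0)\ge\langle\chi_0,e_1\rangle,\qquad\tfrac12|\hat u|^2\le\xi,\qquad\hat\mu\big(\tfrac12|\hat u|^2-\xi\big)=0.$$
*Suppose that $(1+\hat\mu)\hat u-a=g\,e_1$, where $g$ is Lipschitz, $g(1)\ge0$ and $\hat\mu+\dot g<3$ a.e. Then the solution of $(\mathrm P_a)$ satisfies $x_1\le\xi$.*

*Proof.* Put $y=(x_1-\xi)_+$, and replace $u$ by $\hat u$ on $\{y>0\}$. The first state becomes $\min\{x_1,\xi\}$, so the new process is admissible. On $\{y>0\}$, convexity of $f$ gives $\hat\mu(\langle\hat u,u-\hat u\rangle-y)\le0$. Hence the cost decreases by at least
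$$\int_{\{y>0\}}\big[\langle\hat u-a,u-\hat u\rangle+3y\big]dt\ge\int_0^1\big[g\dot y+(3-\hat\mu)y\big]dt=g(1)y(1)+\int_0^1(3-\hat\mu-\dot g)\,y\,dt.$$
Optimality forces $y=0$. □

**Example 5.1** (two controls do not suffice in (i))**.** Take $m=2$, $\varphi=0$ and $\chi_0=(1/32,0)$. Then $\gamma=\kappa=0$, and (A4) holds with $\bar u=0$. Let $a_0(t)=(0,t-\frac12)$, and suppose that
$$\|a-a_0\|_\infty\le\tfrac18,\qquad\|\dot a-\dot a_0\|_\infty\le\tfrac18.\tag{26}$$
The component $a_2$ has a single zero $t_0\in[\frac38,\frac58]$. With $s=t-t_0$, put
$$\xi=s^2/4,\qquad\hat u=(s/2,s/2),\qquad\hat\mu=2a_2/s-1\in[\tfrac34,\tfrac54].$$
Then $g=a_2-a_1$, with $g(1)\ge\frac14$ and $\dot g\le\frac54$. Also $\xi(0)\ge\frac9{256}>\frac1{32}$. Lemma 5.1 gives $x_1(t_0)=0$. So every $a$ satisfying (26) has an interior contact time.

**Example 5.2** (one control does not suffice in (ii))**.** Take $m=1$, $s=t-\frac12$, $\varphi=2s$ and $\chi_0=\frac3{16}$. Then $\gamma=2s$ and $\kappa=2$, and (A4) holds with $(\bar x,\bar u)=(\frac12s^2+\frac1{16},-s)$. Let $a$ satisfy (26) with $a_0\equiv-1$, and put
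$$\xi=\tfrac12s^2+(\tfrac14-t)_+^2,\qquad\hat u=\min\{t,\tfrac12-t\},\qquad\hat\mu=0.$$
Then $g=\hat u-a$, with $g(1)\ge\frac38$ and $\dot g\le\frac98$. Lemma 5.1 gives $x(\frac12)=0$ for every such $a$.

By Theorem 2.2, the condition on $\dot a$ in (26) cannot be dropped from either example.

### 5.2. Contact at the final time

**Example 5.3.** Let $n=1$, let $m$ be arbitrary, and take
$$\dot x=-1+\tfrac1{10}u_1,\qquad\chi_0=1,\qquad\ell=\tfrac12|u|^2+\tfrac1{10}u_1,\qquad\|a\|_\infty\le\tfrac1{40}.$$
Here $\gamma=-1$. Assumption (A4) holds with $\bar u=\frac12e_1$ on $[0,\frac12]$ and $\bar u=0$ afterwards. Admissible trajectories satisfy $\dot x\le-\frac12$ and $x(1)\geq0$, hence $2x(t)\ge1-t$. So $\nu$ is carried by $\{1\}$.

Suppose that $\nu=0$. Then $p(t)=\int_t^1\mu$ and $z=\frac1{10}(p-1)e_1+a=(1+\mu)u$. It follows that $\mu\le|z|/\sqrt{1-t}$, so $\|p\|_\infty\le\frac15(\|p\|_\infty+2)$ and $p\le\frac12$. Thus $u_1<0$ a.e., and $x(1)<0$, which is not admissible. Hence, for all these $a$, the final time is a contact time and every costate jumps there.

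## 6. Conclusion

The implicit state constraint enters the optimality conditions of [4] just as a pure state constraint would, but minimizers treat it differently. Under (A1)–(A4) and (H), with three or more controls, a generic smooth linear perturbation of the cost keeps the minimizer away from its boundary before the final time. The only singular part the costate can then have is a terminal jump. With one or two controls, interior contact can be stable.

We do not know whether (H) can be removed. Our estimates do not cover interior contact points where $b$, $\gamma$ and $\kappa$ all vanish, nor terminal contact with $b=0$ and $\gamma<0$. We have also not treated several mixed constraints or nonconvex problems.
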